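\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\newtheorem*{theoremC}{Theorem C}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Spec}{Spec}

\begin{document}

\title[Intrinsic volumes of nonconvex sets]{Intrinsic volumes of nonconvex sets, Gaussian widths and the Wills functional}
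\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Intrinsic volumes, Gaussian spectrum, Wills functional, random projections, Steiner entire function}
\subjclass[2020]{60G15, 52A22, 28A75, 30D15}

\begin{abstract}
Tsirelson's formula expresses the $n$th intrinsic volume of a convex set through the mean volume of its Gaussian image in $\R^n$. We estimate this mean volume without convexity. For every compact Gaussian-continuous set $T$ and every $s\ge n+1$, the radius $v_n(T)$ of the ball with that volume satisfies
\[
c\sqrt{1-\frac ns}\;\Gamma_s(T)\le v_n(T)\le\Gamma_n(T),
\qquad
\Gamma_s(T)=\sup_\mu\inf_{A\subset T}\frac{w(A)}{\mu(A)^{1/s}}.
\]
Here $w$ is the Gaussian width, $\mu$ runs over probability measures on $T$, and $c$ is universal. The square root is optimal. We deduce a comparison principle for contractions and, for homogeneous sets, two-sided bounds in terms of the Wills functional. For sets with entropy exponent below $2$, we also determine exactly when the formula of Dospolova, Germanskov and Zaporozhets for the order of the Steiner entire function survives the loss of convexity, and how much it can fail.
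\end{abstract}

\maketitle

\section{Introduction}

\subsection{The isonormal process and its spectrum}

Let $X$ be the isonormal process on a separable real Hilbert space $H$, so that $X$ is centered Gaussian and $\E X_tX_{t'}=\la t,t'\ra$. The \emph{Gaussian width} of a set $A\subset H$ is $w(A):=\E\sup_{t\in A}X_t$. A nonempty compact set $T\subset H$ is a \emph{GC-set} if $X$ has a continuous modification on $T$. Every finite-dimensional compact set has this property.

Take independent continuous copies $X^{(1)},\dots,X^{(n)}$ of $X$ on a compact GC-set $T$. The \emph{Gaussian spectrum} of $T$ is the random compact set
\[
\Spec_nT:=\bigl\{(X^{(1)}_t,\dots,X^{(n)}_t):t\in T\bigr\}\subset\R^n.
\]
Writing $\kappa_n$ for the volume of the unit ball $B^n$, put $V_0(T):=1$ and
\begin{equation}\label{eq:def}
V_n(T):=\frac{(2\pi)^{n/2}}{n!\,\kappa_n}\,\E\Vol_n(\Spec_nT),
\qquad
v_n(T):=\Bigl(\frac{\E\Vol_n(\Spec_nT)}{\kappa_n}\Bigr)^{1/n}.
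\end{equation}
Tsirelson \cite{Tsi85} proved that for convex $T$ the number $V_n(T)$ is the $n$th intrinsic volume. We use \eqref{eq:def} as the definition in general; no convex hull is taken. If $T\subset\R^d$ and $n\le d$, then $V_n(T)$ is the mean volume of the $n$-dimensional orthogonal projections of $T$, multiplied by a constant depending only on $d$ and $n$. For $d=2$ and $n=1$ it is a multiple of the Favard length.

\subsection{The Wills functional and the Steiner entire function}

The \emph{Gaussian Wills functional} and the \emph{Steiner entire function} of $T$ are
\[
W(T):=\E\exp\sup_{t\in T}\bigl(\sqrt{2\pi}X_t-\pi\|t\|^2\bigr),
\qquad
f_T(z):=\sum_{n\ge0}V_n(T)z^n.
\]
The latter was introduced for convex sets in \cite{DGZ25}. Let $\rho_0(T)$ be the order of $f_T$. With $N(T,\eps)$ denoting the covering number, set
\[
\rho(T):=\limsup_{r\to\infty}\frac{\log\log W(rT)}{\log r},
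\qquad
\eta(T):=\limsup_{\eps\to0}\frac{\log\log N(T,\eps)}{\log(1/\eps)}.
\]
Whenever exponents are discussed, $T$ has at least two points. Dospolova, Germanskov and Zaporozhets \cite[Theorem~A]{DGZ26} showed that every compact set of finite width satisfies
\begin{equation}\label{eq:DGZ}
\rho(T)=\frac{2\eta(T)}{2+\eta(T)},\qquad \alpha_H(T)=1-\frac{\eta(T)}2,
\end{equation}
where $\alpha_H(T)$ is the critical H\"older exponent of $X$ on $T$.

Convexity plays no role in \eqref{eq:DGZ}, but it is used in all the conclusions of \cite{DGZ26} about volumes. For convex $K$ one has $f_K(r)=W(rK)$ by \cite{Tsi85}. Hence $\rho_0(K)=\rho(K)$, and entropy determines the decay exponent of $V_n(K)$. If in addition $K=-K$ and $0<\rho(K)<1$, Dudley's maximal projection volumes \cite{Dud67} have the same decay exponent \cite[Subsection~3.4]{DGZ26}. We ask how far this part of the theory extends to nonconvex sets.

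\subsection{Main results}

Adding countably many points to $T$ leaves every $V_n(T)$ unchanged, although it may greatly increase the entropy and the widths. A quantity describing $V_n(T)$ must disregard such points. For $s>0$ we define
\[
\Gamma_s(T):=\sup_\mu\,\inf_{A}\frac{w(A)}{\mu(A)^{1/s}},
\]
where $\mu$ is a Borel probability measure on $T$ and $A\subset T$ is closed with $\mu(A)>0$. This quantity is nonincreasing in $s$. Our principal result is the lower bound in the next theorem.

\begin{theoremA}
There is a universal constant $c>0$ such that, for every compact GC-set $T$, every integer $n\ge1$ and every real $s\ge n+1$,
\[
c\sqrt{1-\frac ns}\;\Gamma_s(T)\le v_n(T)\le\Gamma_n(T).
\]
For every $n\ge1$ and $s\ge n$, the infimum of $v_n(T)/\Gamma_s(T)$ over finite-dimensional compact sets with $\Gamma_s(T)>0$ is at most $\sqrt{1-n/s}$.
\end{theoremA}

Thus the dependence on $n$ and $s$ is optimal up to the value of $c$, and some shift of the index is unavoidable. In particular,
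\begin{equation}\label{eq:double}
c\,\Gamma_{2n}(T)\le v_n(T)\le\Gamma_n(T).
\end{equation}
For $T\subset\R^d$ this bounds all mean projection volumes of $T$ from both sides, with a constant independent of $d$ and $n$. Since $\Gamma_s(T)$ depends only on the metric of $T$, we obtain a volume analogue of the Sudakov--Fernique inequality.

\begin{corollary}\label{cor:comparison}
Let $T$ and $T'$ be compact GC-sets, and suppose that a $1$-Lipschitz map takes $T$ onto $T'$. Then, with a universal constant $C$,
\[
v_m(T')\le C\sqrt{\frac m{m-n}}\;v_n(T),\qquad m>n\ge1.
\]
Moreover, $\rho_0(T')\le\rho_0(T)$.
\end{corollary}

No such comparison holds for $m=n=1$. Indeed, the four-corner Cantor set projects onto an interval, while its Favard length vanishes by the Besicovitch projection theorem \cite[Chapter~18]{Mat95}.

Call $T$ \emph{homogeneous} if its isometry group acts transitively on it. Stationary processes on compact groups have homogeneous index sets. For such sets, Theorem~A reverses Cauchy's estimate for the coefficients of $f_T$.

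\begin{theoremB}
Every compact GC-set $T$ satisfies $f_T(r)\le W(rT)$ for $r>0$. If $T$ is also homogeneous, then for $n\ge1$ and $s\ge n+1$,
\[
c\sqrt{1-\frac ns}\;\inf_{r>0}\frac{W(rT)^{1/s}}r
\le V_n(T)^{1/n}\le\inf_{r>0}\frac{W(rT)^{1/n}}r,
\]
where $c>0$ is universal.
\end{theoremB}

In particular, $\rho_0(T)\le\rho(T)$ always. To decide when equality holds, replace widths by diameters and put
\[
h_s(T):=\sup_\mu\,\inf_A\frac{\diam A}{\mu(A)^{1/s}},
\qquad
-\frac1{\eta_0(T)}:=\limsup_{s\to\infty}\frac{\log h_s(T)}{\log s},
\]
with $-1/0=-\infty$. Here $h_s(T)^s$ is the Frostman form of the $s$-dimensional Hausdorff content; see \cite[Chapter~8]{Mat95}. So $\eta_0$ is an analogue of $\eta$ in which covering sets may have different sizes.

\begin{theoremC}
\leavevmode
\begin{enumerate}
\item Let $T$ be compact with $\eta=\eta(T)<2$. Then $\eta_0=\eta_0(T)$ and $\rho_0=\rho_0(T)$ satisfy $\eta_0\le\eta$ and
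\begin{equation}\label{eq:range}
\frac{2\eta_0}{2+\eta_0}\le\rho_0\le\frac{2\eta_0}{2+2\eta_0-\eta}.
\end{equation}
Consequently, $\rho_0(T)=\rho(T)$ if and only if $\eta_0(T)=\eta(T)$.
\item Every triple $(\eta_0,\eta,\rho_0)$ with $0<\eta_0\le\eta<2$ that satisfies \eqref{eq:range} is realized by a compact GC-set.
\item For every positive sequence $a_n\to0$ there is a centrally symmetric compact GC-set $T$ such that $v_n(T)\ge a_n$ for all $n$, while every Lipschitz image of $T$ in every $\R^n$ has volume zero.
\end{enumerate}
\end{theoremC}

With $a_n=1/\log(n+1)$, part (3) gives a set whose Steiner entire function has the largest possible order $1$, although all its maximal projection volumes vanish.

\subsection{Relation to earlier work and organization of the paper}

Mourtada \cite{Mou25} determined $\log W(T)$ up to universal factors for arbitrary sets and proved that contractions decrease $W$. In \cite[Section~1.4]{Mou26} he obtained dimension-free two-sided estimates for individual intrinsic volumes of convex bodies, in terms of covering numbers and local widths. This is the closest predecessor of Theorem~A. It uses the identity $f_K(r)=W(rK)$ and the ultra-log-concavity of the coefficients, both of which come from convexity. The upper bound in Theorem~A is a localization of the Chevet--McMullen inequality \cite{Chev76,McM91}, in the spirit of Vitale's covering argument \cite{Vit01}.

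For nonconvex sets, the standard lower bound is the energy method; see \cite{Kau68}, \cite[Chapter~9]{Mat95} and, for Gaussian images, \cite{Kah85}. It pushes forward a fixed measure $\mu$ and gives
\[
v_n(T)\ge c\sqrt n\,\Bigl(\iint\|t-t'\|^{-n}\,d\mu(t)\,d\mu(t')\Bigr)^{-1/n}.
\]
The right-hand side never exceeds $c\sqrt n\diam T$. For a sphere in $\R^d$ with $d\gg n$ it is too small by a factor of order $\sqrt{d/n}$, and for the sets of Theorem~C(3) it is zero. Hakiki and Viens \cite{HV23} met a related gap between energy bounds and covering bounds for logarithmic Brownian motion. The right inequality in \eqref{eq:range} uses H\"older continuity in the same way as their upper bound.

We keep the second moment step of the energy method, but let the measure depend on the process. It is the law of a maximizer of a penalized Gaussian process that is weakly correlated with $(X^{(1)},X^{(2)},\dots)$. The correlation spreads the image over a distance proportional to the width, and hypercontractivity prevents the measure from concentrating. Optimal couplings of a Gaussian process with an index of prescribed law go back to Fernique; see Liu \cite{Liu25} for a recent treatment.

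Section~\ref{sec:prelim} lists the tools we need. Section~\ref{sec:main} proves the inequalities of Theorems~A, B and~C. Corollary~\ref{cor:comparison} is proved in Appendix~\ref{app:cor} and the inequality $f_T(r)\le W(rT)$ in Appendix~\ref{app:steiner}. Appendix~\ref{app:examples} constructs the examples for Theorems~A and~C.

\section{Preliminaries}\label{sec:prelim}

The letters $c$ and $C$ denote positive universal constants that may change from line to line. Balls $B(x,\eps)$ are closed.

\subsection{Gaussian widths}

We use the following classical facts \cite{LT91}. Sudakov's minoration states that $w(A)\ge c\eps\sqrt{\log m}$ if $A$ contains $m$ points at mutual distances at least $\eps$. By the Sudakov--Fernique inequality, $1$-Lipschitz maps do not increase $w$. Also $w(A)\ge\diam A/\sqrt{2\pi}$. If $A\subset B(x,\eps)$, Gaussian concentration gives
\begin{equation}\label{eq:conc}
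\PP\Bigl(\sup_{t\in A}(X_t-X_x)\le w(A)-y\Bigr)\le e^{-y^2/(2\eps^2)},\qquad y\ge0.
\end{equation}
On a compact GC-set, $\E\sup_{\|t-t'\|\le\eps}|X_t-X_{t'}|\to0$ as $\eps\to0$. If $\eta(T)<2$, Dudley's entropy bound shows that $T$ is a GC-set and that
\begin{equation}\label{eq:holder}
w(A)\le C_{T,\beta}(\diam A)^\beta,\qquad A\subset T,\quad 0<\beta<1-\eta(T)/2.
\end{equation}

For convex polytopes, the Chevet--McMullen inequality $V_n\le V_1^n/n!$ reads $v_n\le w$. Apply it to the convex hulls of increasing finite sets with dense union in a compact GC-set $A$. Monotone convergence gives
\begin{equation}\label{eq:CM}
v_n(A)\le w(A).
\end{equation}
In particular, $f_A$ is entire of order at most $1$.

\subsection{The Gaussian Wills functional}

The functional $W$ is monotone and invariant under isometries. It satisfies
\begin{equation}\label{eq:W}
W(rA)\le e^{\sqrt{2\pi}\,r\,w(A)},
\qquad\text{and}\qquad
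W(A)=\int_{\R^d}e^{-\pi\dist^2(x,A)}\,dx\quad\text{if }A\subset\R^d;
\end{equation}
see \cite[Subsection~2.6]{DGZ26}. By independence, it is multiplicative over orthogonal products.

\subsection{Hypercontractivity and negative moments}

Jointly Gaussian standard vectors $\xi,\xi'$ in $\R^d$ are \emph{$q$-correlated} if $\E\,\xi\xi'^{\top}=qI$. Nelson's theorem \cite{Nel73} states that, for nonnegative functions $\phi,\chi$,
\begin{equation}\label{eq:nelson}
\E\,\phi(\xi)\chi(\xi')\le\bigl(\E\,\phi(\xi)^p\bigr)^{1/p}\bigl(\E\,\chi(\xi)^p\bigr)^{1/p},\qquad p\ge1+|q|.
\end{equation}

Let $\Theta$ be uniform on the unit sphere of $\R^{4n}$, and let $P$ be an orthogonal projection of rank $j\in\{n,2n\}$. The density of $P\Theta$ is largest at the origin, where it is at most $(4n/2\pi)^{j/2}$. Since $\kappa_j\le(C/\sqrt j)^j$,
\begin{equation}\label{eq:sphere}
\PP(\|P\Theta\|\le x)\le(Cx)^j,\qquad x>0.
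\end{equation}

\begin{lemma}\label{lem:negative}
Let $Z$ be a Gaussian vector in $\R^{4n}$ with mean $m$ and covariance between $\sigma^2I/2$ and $\sigma^2I$, where $\sigma>0$. Then
\[
\E\|Z\|^{-n}\le C^n\max(\|m\|,\sigma\sqrt n)^{-n}.
\]
\end{lemma}

\begin{proof}
Bounding the density by its maximum gives $\PP(\|Z\|\le x\sigma\sqrt n)\le(Cx)^{4n}$. Hence $(\E\|Z\|^{-2n})^{1/2}\le C^n(\sigma\sqrt n)^{-n}$, which is one of the two bounds. If $m\ne0$, projection on the direction of $m$ gives $\PP(\|Z\|\le\|m\|/2)\le e^{-\|m\|^2/(8\sigma^2)}$. By the Cauchy--Schwarz inequality,
\[
\E\|Z\|^{-n}\le2^n\|m\|^{-n}+C^n(\sigma\sqrt n)^{-n}e^{-\|m\|^2/(16\sigma^2)}.
\]
It remains to use $e^{-x^2/16}\le(C\sqrt n/x)^n$ with $x=\|m\|/\sigma$.
\end{proof}

\subsection{Maximizers with a prescribed law}

The next lemma is a standard fact of semi-discrete optimal transport \cite{AHA98}.

\begin{lemma}\label{lem:transport}
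Let $\nu$ be a probability measure with finite support $F\subset\R^d$, and let $\xi$ be a standard Gaussian vector. There is $\psi\colon F\to\R$ such that the almost surely unique maximizer $\tau(\xi)$ of $t\mapsto\la\xi,t\ra-\psi(t)$ over $F$ has law $\nu$.
\end{lemma}

\begin{proof}
The function $\psi\mapsto\E\max_t(\la\xi,t\ra-\psi(t))+\sum_t\nu(t)\psi(t)$ is continuous and unchanged by adding a constant to $\psi$. When $\min\psi=0$, it is at least $\sum_t\nu(t)\psi(t)$. It therefore attains its minimum. Ties have probability zero, so its partial derivatives exist and equal $\nu(t)-\PP(\tau(\xi)=t)$. They vanish at the minimum.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{From volumes to measures}

We begin with the easy half of Theorem~A.

\begin{proposition}\label{prop:upper}
For every compact GC-set $T$ and every $n\ge1$, one has $v_n(T)\le\Gamma_n(T)$.
\end{proposition}

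\begin{proof}
Assume $v_n(T)>0$. For $y\in\Spec_nT$ choose a preimage $t(y)\in T$, measurably in $y$ and in the sample path. The Kuratowski--Ryll-Nardzewski theorem permits this, since the fibers form a compact-valued map with closed graph. Put
\[
\mu(A):=\frac{\E\Vol_n\{y\in\Spec_nT:t(y)\in A\}}{\E\Vol_n(\Spec_nT)}.
\]
For closed $A$, the set in the numerator lies in $\Spec_nA$. By \eqref{eq:CM}, we get $\mu(A)^{1/n}v_n(T)\le v_n(A)\le w(A)$.
\end{proof}

\subsection{From Gaussian widths to separation of maximizers}\label{subsec:separation}

In this subsection we fix $s,\delta>0$ and a probability measure $\nu$ with finite support $F\subset\R^d$ such that
\begin{equation}\label{eq:frostman}
\nu(A)^{1/s}\le w(A)+\delta\qquad\text{for every nonempty }A\subset F.
\end{equation}
Let $\psi$ and $\tau$ be given by Lemma~\ref{lem:transport}. We first show that the maximizer is unlikely to be close to a given point in both position and height.

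\begin{lemma}\label{lem:one}
Let $x\in\R^d$ and $\eps,b>0$. If the event
\[
\Omega=\bigl\{\|\tau(\xi)-x\|\le\eps,\ \la\xi,\tau(\xi)-x\ra\le b\bigr\}
\]
has probability $p>0$, then $(p/2)^{1/s}\le\delta+b+\eps\sqrt{2\log(2/p)}$.
\end{lemma}

\begin{proof}
Let $m$ be a median of $\psi(\tau(\xi))$ conditionally on $\Omega$, and let
\[
A:=\{t\in F\cap B(x,\eps):\psi(t)\le m\}.
\]
Then $\nu(A)\ge p/2$. The event $\Omega\cap\{\psi(\tau(\xi))\ge m\}$ also has probability at least $p/2$. On this event, maximality gives, for every $t\in A$,
\[
\la\xi,t-x\ra\le\la\xi,\tau(\xi)-x\ra+\psi(t)-\psi(\tau(\xi))\le b.
\]
By \eqref{eq:conc}, $w(A)\le b+\eps\sqrt{2\log(2/p)}$. Now apply \eqref{eq:frostman}.
\end{proof}

Next let $\xi,\xi'$ be $q$-correlated, and write $\tau=\tau(\xi)$, $\tau'=\tau(\xi')$. We want to use Lemma~\ref{lem:one} with the random point $\tau'$ in place of $x$. The following lemma will reduce this to a controlled number of deterministic centers.

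\begin{lemma}\label{lem:light}
Let $|q|\le1/2$ and $\eps,L>0$. Put $F_0:=\{x\in F:\nu(B(x,3\eps))\le e^{-6L}\}$. Then
\[
\PP\bigl(\tau,\tau'\in F_0,\ \|\tau-\tau'\|\le\eps\bigr)\le2e^{-L}.
\]
\end{lemma}

\begin{proof}
Let $\beta^2=2L/\eps^2$, let $g$ be an independent standard Gaussian vector, and put $\phi_t:=\exp(\beta\la g,t\ra-\beta^2\|t\|^2)$. Gaussian integration gives
\[
\E\,\phi_x\phi_t=e^{-\beta^2\|x-t\|^2/2},\qquad
\E\,\phi_x^{1/2}\phi_t^{3/2}=e^{-3\beta^2\|x-t\|^2/8}.
\]
Let $S:=\sum_{t\in F_0}\nu(t)\phi_t^{3/2}$. By the first identity and by \eqref{eq:nelson} with $p=3/2$, applied conditionally on $g$, the probability in question is at most
\[
e^L\,\E\bigl[\mathbf 1_{F_0}(\tau)\phi_\tau\,\mathbf 1_{F_0}(\tau')\phi_{\tau'}\bigr]\le e^L\,\E S^{4/3}.
\]
Since $\E\phi_x^2=1$, Jensen's inequality yields
\[
\E S^{4/3}=\sum_{x\in F_0}\nu(x)\,\E\Bigl[\phi_x^2\bigl(\phi_x^{-3/2}S\bigr)^{1/3}\Bigr]
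\le\sum_{x\in F_0}\nu(x)\bigl(\E\,\phi_x^{1/2}S\bigr)^{1/3}.
\]
For $x\in F_0$, split $S$ according to whether $t\in B(x,3\eps)$. The second identity gives $\E\,\phi_x^{1/2}S\le e^{-6L}+e^{-27L/4}\le2e^{-6L}$, and the lemma follows.
\end{proof}

\begin{proposition}\label{prop:two}
Let $\lambda>0$ satisfy $|q|\le\lambda^2\le1/32$, and put
\[
D:=\max\bigl\{\delta,\ \sqrt s\,\|\tau-\tau'\|,\ \lambda|\la\xi,\tau-\tau'\ra|,\ \lambda|\la\xi',\tau-\tau'\ra|\bigr\}.
\]
Then
\[
\PP(D\le a)\le10\,(70a/\lambda)^{(1-8\lambda^2)s},\qquad 0<a<\lambda/70.
\]
\end{proposition}

\begin{proof}
We may assume $a\ge\delta$. Define $\ell>0$ by $70a/\lambda=e^{-(1+\lambda^2)\ell}$, and set
\[
L:=s\ell,\qquad\eps:=a/\sqrt s,\qquad b:=a/\lambda.
\]
Let $F_0$ be as in Lemma~\ref{lem:light}. The part of $\{D\le a\}$ on which $\tau,\tau'\in F_0$ has probability at most $2e^{-L}$.

Choose a maximal family $x_1,\dots,x_J\in F\setminus F_0$ with mutual distances greater than $6\eps$. The balls $B(x_j,3\eps)$ are disjoint, so $J\le e^{6L}$. Partition $F\setminus F_0$ into sets $Q_j\subset B(x_j,6\eps)$.

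The vector $\zeta:=\xi-q\xi'$ is independent of $\xi'$, and $\zeta':=\xi'-q\xi$ is independent of $\xi$. Both have covariance at most $I$. Hence, outside an event $\mathcal E$ of probability at most $4Je^{-8L}\le4e^{-L}$, we have for all $j$
\[
|\la\zeta,\tau'-x_j\ra|\le4\sqrt L\,\|\tau'-x_j\|,\qquad
|\la\zeta',\tau-x_j\ra|\le4\sqrt L\,\|\tau-x_j\|.
\]

Suppose that $D\le a$, that $\tau\in Q_j$, and that $\mathcal E$ does not occur. Then $\tau,\tau'\in B(x_j,7\eps)$. The numbers $y:=\la\xi,\tau-x_j\ra$ and $y':=\la\xi',\tau'-x_j\ra$ satisfy
\[
y=\la\xi,\tau-\tau'\ra+qy'+\la\zeta,\tau'-x_j\ra,\qquad
y'=\la\xi',\tau'-\tau\ra+qy+\la\zeta',\tau-x_j\ra.
\]
As $|q|\le1/2$, this forces $\max(|y|,|y'|)\le2b+56\eps\sqrt L$. Thus the event
\[
\Omega_j:=\bigl\{\|\tau'-x_j\|\le7\eps,\ \la\xi',\tau'-x_j\ra\le2b+56\eps\sqrt L\bigr\}
\]
occurs. It depends only on $\xi'$, and $\PP(\Omega_j)\le2e^{-L}$. Indeed, otherwise Lemma~\ref{lem:one} would give
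\[
e^{-\ell}<\delta+2b+66\eps\sqrt L\le\frac a\lambda\bigl(3+66\lambda\sqrt\ell\bigr)\le\frac{70a}\lambda e^{\lambda^2\ell}=e^{-\ell}.
\]
By \eqref{eq:nelson} with $p=1+\lambda^2$ and H\"older's inequality,
\[
\sum_j\PP(\{\tau\in Q_j\}\cap\Omega_j)\le(2e^{-L})^{1/p}\sum_j\nu(Q_j)^{1/p}
\le(2e^{-L})^{1/p}J^{1-1/p}\le2e^{-(1-7\lambda^2)L}.
\]
The case $\tau'\notin F_0$ is symmetric. Altogether, $\PP(D\le a)\le10e^{-(1-7\lambda^2)L}$. The claim follows because $(1-7\lambda^2)/(1+\lambda^2)\ge1-8\lambda^2$.
\end{proof}

\subsection{From separation to volumes}

We prove the lower bound of Theorem~A for the harmonic mean of the volume. By Jensen's inequality, this is stronger than required.

\begin{theorem}\label{thm:lower}
Let $T$ be a compact GC-set, $n\ge1$, $s\ge n+1$ and $\Gamma_s(T)>0$. Then
\[
\Bigl(\E\frac{\kappa_n}{\Vol_n(\Spec_nT)}\Bigr)^{-1/n}\ge c\sqrt{1-\frac ns}\;\Gamma_s(T).
\]
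\end{theorem}

\begin{proof}
Since $\Gamma_s$ is nonincreasing, we may assume $s\le2n$. Put $\lambda:=\frac14\sqrt{1-n/s}$. Then $\lambda^2\le1/32$ and $(1-8\lambda^2)s=(s+n)/2\ge n+\frac12$. By scaling, it suffices to prove
\begin{equation}\label{eq:goal}
\E\frac{\kappa_n}{\Vol_n(\Spec_nT)}\le(C/\lambda)^n
\end{equation}
when some probability measure $\mu$ on $T$ satisfies $\mu(A)^{1/s}\le w(A)$ for all nonempty closed $A\subset T$.

\emph{Step 1: discretization.} Fix $\delta>0$, and choose $\eps>0$ with $\E\sup_{\|t-t'\|\le\eps}|X_t-X_{t'}|\le\delta$. Push $\mu$ forward by a nearest point map to a finite $\eps$-net of $T$. Call the resulting measure $\nu$ and its support $F$, and regard $F$ as a subset of some $\R^d$. The closed $\eps$-neighborhood in $T$ of a set $A\subset F$ has width at most $w(A)+\delta$. Thus \eqref{eq:frostman} holds, and we may use the notation of Subsection~\ref{subsec:separation}.

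\emph{Step 2: two random points of the spectrum.} Let $G$ be a $4n\times d$ standard Gaussian matrix. Let $u,u'$ be uniform on the sphere of radius $\lambda$ in $\R^{4n}$, and let $g,g'$ be standard Gaussian vectors in $\R^d$. All five are independent. Set
\[
\xi:=G^\top u+\sqrt{1-\lambda^2}\,g,\qquad
\xi':=G^\top u'+\sqrt{1-\lambda^2}\,g',\qquad
Z:=G(\tau-\tau').
\]
Given $u,u'$, the vectors $\xi,\xi'$ are $q$-correlated with $q=\la u,u'\ra$, and $|q|\le\lambda^2$. Proposition~\ref{prop:two} gives
\begin{equation}\label{eq:D}
\E[D^{-n}\mid u,u']\le\Bigl(\frac{70}\lambda\Bigr)^n\Bigl(1+10\int_1^\infty x^{-1-1/(2n)}\,dx\Bigr)\le\Bigl(\frac C\lambda\Bigr)^n.
\end{equation}

\emph{Step 3: Gaussian regression.} Let $U$ be the $4n\times2$ matrix with columns $u,u'$, and put
\[
\Sigma:=\begin{pmatrix}1&q\\q&1\end{pmatrix},\qquad
z:=\begin{pmatrix}\la\xi,\tau-\tau'\ra\\ \la\xi',\tau-\tau'\ra\end{pmatrix}.
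\]
Condition on $u,u',\xi,\xi'$, which determine $\tau$ and $\tau'$. The columns of $G$ are then independent Gaussian vectors. The $i$th has mean $U\Sigma^{-1}(\xi_i,\xi'_i)^\top$ and covariance $I-U\Sigma^{-1}U^\top$. Hence $Z$ is conditionally Gaussian with mean $m=U\Sigma^{-1}z$ and covariance $\|\tau-\tau'\|^2(I-U\Sigma^{-1}U^\top)$. Here
\[
\|U\Sigma^{-1}U^\top\|\le\frac{2\lambda^2}{1-\lambda^2}\le\frac12.
\]
Let $\varphi$ be the angle between $u$ and $u'$. The least singular value of $U$ is $\lambda\sqrt{1-|\cos\varphi|}\ge\lambda\sin\varphi/\sqrt2$. Therefore $\|m\|\ge\frac12\lambda\|z\|\sin\varphi$. Since $s\le2n$, Lemma~\ref{lem:negative} yields
\[
\E\bigl[\max(\|Z\|,\delta)^{-n}\bigm|u,u',\xi,\xi'\bigr]\le\Bigl(\frac C{D\sin\varphi}\Bigr)^n.
\]
This also holds when $\tau=\tau'$, because then $D=\delta$. Projecting $u'$ on a $2n$-dimensional subspace of $u^\perp$ and using \eqref{eq:sphere}, we get $\PP(\sin\varphi\le x)\le(Cx)^{2n}$. So $\E(\sin\varphi)^{-n}\le C^n$. Together with \eqref{eq:D}, this gives
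\begin{equation}\label{eq:energy}
\E\max(\|Z\|,\delta)^{-n}\le(C/\lambda)^n.
\end{equation}

\emph{Step 4: the second moment.} Let $P$ be the projection on the first $n$ coordinates. For orthogonal $O$, the substitution $(G,u,u')\mapsto(OG,Ou,Ou')$ preserves the joint law and does not change $\xi,\xi'$. Thus the law of $Z$ is rotation invariant. By \eqref{eq:sphere} and \eqref{eq:energy},
\begin{equation}\label{eq:collision}
\PP(\|PZ\|\le\delta)\le\E\min\bigl(1,(C\delta/\|Z\|)^n\bigr)\le(C\delta/\lambda)^n.
\end{equation}
Given $G$, the points $PG\tau$ and $PG\tau'$ are independent and have a common law $\sigma$ on $PG(F)$. The function $\phi(y):=\sigma(B(y,\delta/2))$ vanishes outside $PG(F)+\delta B^n$, and
\[
\int\phi=\kappa_n(\delta/2)^n,\qquad
\int\phi^2\le\kappa_n(\delta/2)^n\,\PP(\|PZ\|\le\delta\mid G).
\]
The Cauchy--Schwarz inequality now gives
\[
\frac{\kappa_n}{\Vol_n(PG(F)+\delta B^n)}\le(2/\delta)^n\,\PP(\|PZ\|\le\delta\mid G).
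\]
The set $PG(F)$ has the law of $\Spec_nF$, which is contained in $\Spec_nT$. Taking expectations and using \eqref{eq:collision}, we obtain
\[
\E\frac{\kappa_n}{\Vol_n(\Spec_nT+\delta B^n)}\le(C/\lambda)^n.
\]
Since $\Spec_nT$ is compact, \eqref{eq:goal} follows by monotone convergence as $\delta\downarrow0$.
\end{proof}

Proposition~\ref{prop:upper}, Theorem~\ref{thm:lower} and Example~\ref{ex:sharp} together prove Theorem~A.

\subsection{From the Wills functional to volumes}

\begin{proof}[Proof of Theorem~B]
The inequality $f_T(r)\le W(rT)$ is Proposition~\ref{prop:steiner}. It implies $r^nV_n(T)\le W(rT)$, which is the upper bound.

Let $T$ be homogeneous, and let $\gamma$ be a Haar distributed element of its compact isometry group. The law $\mu$ of $\gamma^{-1}t$ does not depend on $t\in T$. For a closed set $A$, each point of $T$ therefore belongs to $\gamma A$ with probability $\mu(A)$. Consequently, every continuous $\Phi\ge0$ on $T$ satisfies $\mu(A)\max_T\Phi\le\E_\gamma\max_{\gamma A}\Phi$. Take $\Phi(t)=\exp(\sqrt{2\pi}\,rX_t-\pi r^2\|t\|^2)$ and average over $X$. By isometry invariance and \eqref{eq:W},
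\[
\mu(A)W(rT)\le W(rA)\le e^{\sqrt{2\pi}\,r\,w(A)}.
\]
If $T$ is finite, then $W(rT)\le|T|$ and the asserted lower bound is zero. Otherwise $\mu$ has no atoms, so $\mu(A)>0$ implies $w(A)>0$. The choice $r=s/(\sqrt{2\pi}\,w(A))$ gives
\[
\sqrt{2\pi}\,\Gamma_s(T)\ge\frac se\,\inf_{r>0}\frac{W(rT)^{1/s}}r.
\]
Finally, $V_n(T)^{1/n}=\sqrt{2\pi}\,v_n(T)/(n!)^{1/n}\ge\sqrt{2\pi}\,v_n(T)/s$, and Theorem~A applies.
\end{proof}

\subsection{Relations between the exponents}

The formula for the order of an entire function in terms of its coefficients gives $-1/\rho_0(T)=\limsup_n\log V_n(T)/(n\log n)$. By \eqref{eq:def}, \eqref{eq:double} and the monotonicity of $\Gamma_s$, every compact GC-set satisfies
\begin{equation}\label{eq:order}
1-\frac1{\rho_0(T)}=\limsup_{n\to\infty}\frac{\log v_n(T)}{\log n}=\limsup_{s\to\infty}\frac{\log\Gamma_s(T)}{\log s}.
\end{equation}

\begin{proof}[Proof of Theorem~C(1)]
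For any $\mu$, some ball of a minimal $\eps$-cover has measure at least $1/N(T,\eps)$. Hence $h_s(T)\le2\eps N(T,\eps)^{1/s}$. Taking $\eps=s^{-1/\eta'}$ with $\eta'>\eta$ shows that $\eta_0\le\eta$.

We claim that, for $0<\beta<1-\eta/2$,
\begin{equation}\label{eq:h}
c\sqrt s\,h_s(T)\le\Gamma_s(T)\le C_{T,\beta}\,h_{\beta s}(T)^\beta.
\end{equation}
The right inequality is immediate from \eqref{eq:holder}. For the left one, suppose that $a>0$ and $a\mu(A)^{1/s}\le\diam A$ for all nonempty closed $A$. Fix $A$ with $\mu(A)>0$, and put $\eps=a\mu(A)^{1/s}/(2e)$. Every ball of radius $\eps$ has measure at most $e^{-s}\mu(A)$. A maximal $\eps$-separated subset of $A$ therefore has at least $e^s$ points. Sudakov's minoration gives $w(A)\ge c\sqrt s\,a\mu(A)^{1/s}$, as claimed.

Insert \eqref{eq:h} in \eqref{eq:order} and let $\beta\uparrow1-\eta/2$. We obtain
\[
\frac12-\frac1{\eta_0}\le1-\frac1{\rho_0}\le-\frac{1-\eta/2}{\eta_0},
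\]
which is \eqref{eq:range}; for $\eta_0=0$ it says that $\rho_0=0$. If $\eta_0=\eta$, both bounds in \eqref{eq:range} equal $\rho(T)$ by \eqref{eq:DGZ}. The upper bound is strictly increasing in $\eta_0$, so $\eta_0<\eta$ implies $\rho_0<\rho(T)$.
\end{proof}

Parts (2) and (3) are Examples~\ref{ex:range} and~\ref{ex:null}.

\appendix

\section{Proof of the Corollary}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:comparison}]
Let $\pi\colon T\to T'$ be the given surjection. By compactness, every probability measure $\mu'$ on $T'$ is the image of a probability measure $\mu$ on $T$. For closed $A\subset T$ we have $\mu(A)\le\mu'(\pi A)$ and $w(A)\ge w(\pi A)$. Hence $\Gamma_s(T')\le\Gamma_s(T)$ for every $s$. By Theorem~A,
\[
v_m(T')\le\Gamma_m(T')\le\Gamma_m(T)\le C(1-n/m)^{-1/2}v_n(T).
\]
The inequality for the orders follows from \eqref{eq:order}.
\end{proof}

\section{A Steiner inequality without convexity}\label{app:steiner}

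In finite dimensions, the argument below is the usual derivation of Kubota's formula from Cauchy's projection formula. Without convexity it yields an inequality.

\begin{proposition}\label{prop:steiner}
For every compact GC-set $T$ and $r>0$, one has $f_T(r)\le W(rT)$.
\end{proposition}

\begin{proof}
By scaling, let $r=1$. First let $A\subset\R^d$ be nonempty and compact. Write $A_a$ for its closed $a$-neighborhood, and put $\phi=\min(\dist(\cdot,A),a)$. Almost everywhere, $\|\nabla\phi\|$ is the indicator of $A_a\setminus A$. Let $u$ be a uniform unit vector, let $b_d=1/\E|u_1|$, and let $P_u$ be the projection on $u^\perp$. For $y\in u^\perp$, the variation of $\phi$ along the line $y+\R u$ is at least $2(a-\dist(y,P_uA))_+$. Therefore
\[
\Vol_d(A_a)-\Vol_d(A)=b_d\,\E\int_{\R^d}|\partial_u\phi|
\ge2b_d\int_0^a\E\Vol_{d-1}\bigl((P_uA)_t\bigr)\,dt,
\]
where the last neighborhood is taken in $u^\perp$. Equality holds for convex $A$.

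The mean volume of the $j$-dimensional projections of $A$ is a fixed multiple of $V_j(A)$. Induction on $d$ thus gives
\[
\Vol_d(A_a)\ge\sum_{j=0}^db_{d,j}V_j(A)a^{d-j},
\]
with constants independent of $A$ and with equality for convex sets. Steiner's formula for a ball identifies $b_{d,j}=\kappa_{d-j}$. Integrating against $2\pi ae^{-\pi a^2}da$ and using \eqref{eq:W}, we get $W(A)\ge\sum_jV_j(A)$.

For general $T$, take increasing finite sets $F_k$ with dense union in $T$. Fix $\delta>0$, and put $A^k=F_k\times(\delta/\sqrt k)B^k$. By multiplicativity and \eqref{eq:W}, $W(A^k)\le W(T)e^{\sqrt{2\pi}\delta}$. Fix $n$. Almost surely, for all large $k$, the spectrum of $(\delta/\sqrt k)B^k$ contains $(\delta/2)B^n$, by the law of large numbers. Also $\Spec_nT\subset\Spec_nF_k+(\delta/2)B^n$ for all large $k$, by continuity. Thus $\Spec_nT\subset\Spec_nA^k$ eventually. Fatou's lemma gives $\sum_nV_n(T)\le W(T)e^{\sqrt{2\pi}\delta}$. Let $\delta\downarrow0$.
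\end{proof}

\section{Examples}\label{app:examples}

Let $S_m$ denote a set of $m$ orthonormal vectors. Recall that $w(S_m)\sim\sqrt{2\log m}$.

\begin{example}[Optimality of the square root]\label{ex:sharp}
Fix $n\ge1$, $s\ge n$ and an integer $d\ge s$. For $M\to\infty$, put
\[
T_M:=S_M\times[0,\delta]^d,\qquad\delta:=M^{-1/s}\log M.
\]
Let $\mu$ be the uniform measure, and let a closed set $A$ with $\mu(A)>0$ meet exactly $m$ of the $M$ cubes. If $m=1$, then
\[
\mu(A)\le M^{-1}\min(1,\diam A/\delta)^d\le(\diam A/\log M)^s,
\]
so $w(A)\mu(A)^{-1/s}\ge\log M/\sqrt{2\pi}$. If $m\ge2$, then $w(A)\mu(A)^{-1/s}\ge w(S_m)(M/m)^{1/s}$. This is at least $w(S_2)\log M$ when $m\le M/(\log M)^s$, and at least $(1-o(1))\sqrt{2\log M}$ otherwise. Hence
\[
\Gamma_s(T_M)\ge(1-o(1))\sqrt{2\log M}.
\]

On the other hand, $\Spec_nT_M=\bigcup_{i\le M}(g_i+\delta E)$. Here the $g_i$ are independent standard Gaussian vectors, and $E=\Spec_n[0,1]^d$ is independent of them. Fix $\theta>1-n/s$, and put $R=\sqrt{2\theta\log M}$. Treating the indices with $\|g_i\|>R$ separately, we find
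\[
\E\Vol_n(\Spec_nT_M)\le\kappa_n\,\E\Bigl(R+\delta\max_{y\in E}\|y\|\Bigr)^n+M\,\PP(\|g_1\|>R)\,\delta^n\,\E\Vol_n(E).
\]
The first term is $(1+o(1))\kappa_nR^n$. The second is $M^{1-\theta-n/s+o(1)}$ and tends to zero. Letting $\theta\downarrow1-n/s$ gives
\[
\limsup_{M\to\infty}\frac{v_n(T_M)}{\Gamma_s(T_M)}\le\sqrt{1-\frac ns}.
\]
\end{example}

The remaining examples share one construction. Given integers $N_k\ge2$ and numbers $\eps_k>0$, write
\[
L_k=\log N_k,\qquad\Lambda_k=L_1+\dots+L_k,\qquad\Lambda_0=0,\qquad w_k=\eps_k\sqrt{L_k}.
\]
Assume that
\begin{equation}\label{eq:lacunary}
L_{k+1}\ge2L_k,\qquad w_{k+1}\le w_k/2.
\end{equation}
Then $\Lambda_k\le2L_k$ and $\eps_{k+1}\le\eps_k/2$. The orthogonal product $T=\prod_k\eps_kS_{N_k}$ is compact. It is a GC-set, since $\sum_kw_k<\infty$ makes the series defining $X$ converge uniformly. Fixing the first $k$ coordinates splits $T$ into $e^{\Lambda_k}$ cylinders. They have diameter at most $2\eps_{k+1}$ and lie at mutual distances at least $\eps_k$. We claim that
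\begin{equation}\label{eq:product}
h_s(T)\le2\inf_{k\ge1}\eps_ke^{\Lambda_{k-1}/s},\qquad
\Gamma_s(T)\ge c\inf_{k\ge1}w_ke^{\Lambda_{k-1}/(2s)}.
\end{equation}
The first bound follows from the pigeonhole principle. For the second, let $\mu$ be the uniform product measure. Given $A$ with $\mu(A)>0$, choose $k$ with $e^{-\Lambda_k/2}<\mu(A)\le e^{-\Lambda_{k-1}/2}$. Then $A$ meets more than $e^{\Lambda_k/2}$ cylinders of generation $k$, and Sudakov's minoration gives $w(A)\ge cw_k$.

\begin{example}[All admissible exponents]\label{ex:range}
Fix a triple as in Theorem~C(2). There is $\theta\in[\eta_0,\eta]$ with
\[
\rho_0=\frac{2\eta_0}{2+2\eta_0-\theta}.
\]
It suffices to realize the triple $(\eta_0,\theta,\rho_0)$. Indeed, with $(e_j)$ orthonormal, the countable compact set $\{0\}\cup\{(\log j)^{-1/\eta}e_j:j\ge2\}$ has entropy exponent $\eta$. Adjoining it does not change $V_n$. Nor does it change $h_s$, because measures with atoms contribute zero to the supremum defining $h_s$.

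If $\theta=\eta_0$, take the box $K=\prod_j[0,j^{-1/\rho_0}]$. The function $f_K(z)=\prod_j(1+j^{-1/\rho_0}z)$ has order $\rho_0$. By convexity and \eqref{eq:DGZ}, $\eta(K)=\theta$. By Theorem~C(1), $\eta_0(K)=\theta$.

Now let $\theta>\eta_0$, and put $\beta=\eta_0/\theta\in(0,1)$. Take the product set $T$ with
\[
N_{k+1}=\bigl\lceil\exp\exp\bigl(L_k^{1-\beta}\bigr)\bigr\rceil,\qquad\eps_k=L_k^{-1/\theta}.
\]
If $N_1$ is large enough, then \eqref{eq:lacunary} holds, $w_k\le1$, and $L_k^{1-\beta}\le\log L_{k+1}\le2L_k^{1-\beta}$. We estimate the three exponents in turn.

For $2\eps_{k+1}\le\eps<2\eps_k$ we have $\log N(T,\eps)\le2L_k\le8\eps^{-\theta}$. Thus $\eta(T)\le\theta$.

Next let $8L_{k-1}^\beta\le s\le8L_k^\beta$, and use the $k$th term of the first bound in \eqref{eq:product}. If $s\ge\Lambda_{k-1}$, then
\[
h_s(T)\le2eL_k^{-1/\theta}\le2e(s/8)^{-1/\eta_0}.
\]
If $s<\Lambda_{k-1}$, we use $\Lambda_{k-1}/s\le\frac14\log L_k$ and $\theta<2$ to get
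\[
h_s(T)\le2L_k^{-1/4}\le2\exp\bigl(-\tfrac14(s/2)^{1-\beta}\bigr).
\]
Thus $\eta_0(T)\le\eta_0$.

Finally, let $s_k=\frac\theta4L_k^\beta$. For $j>k$,
\[
\log\frac1{w_j}\le\frac2\theta L_{j-1}^{1-\beta}\le\frac{\Lambda_{j-1}}{2s_k}.
\]
So for $s=s_k$, the terms with index $j>k$ in the second bound of \eqref{eq:product} are at least $1$. The others are at least $w_k$. Hence
\[
\Gamma_{s_k}(T)\ge cw_k=c\,(4s_k/\theta)^{-(1-\theta/2)/\eta_0},
\]
and \eqref{eq:order} gives $\rho_0(T)\ge\rho_0$.

The upper bound in \eqref{eq:range} vanishes at $\eta_0=0$ and is otherwise strictly increasing in both $\eta_0$ and $\eta$. All three estimates are therefore equalities.
\end{example}

\begin{example}[Large spectra and null projections]\label{ex:null}
Let $a_n\to0$ be positive. By scaling, assume $a_n\le1/2$. Take the product set $T$ with $w_k=2^{-k}$, that is, $\eps_k=2^{-k}/\sqrt{L_k}$. Choose the $N_k$ successively, so large that \eqref{eq:lacunary} holds, that $\eps_k\le e^{-k\Lambda_{k-1}}$, and that
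\[
2^{-k-1}e^{L_k/(4n)}\ge a_n\qquad\text{for all }n.
\]
The last condition can be met because $a_n>2^{-k-1}$ for only finitely many $n$. By \eqref{eq:double} and \eqref{eq:product}, $v_n(T)\ge ca_n$ for all $n$.

For every $k$, the set $T$ is covered by $e^{\Lambda_{k-1}}$ sets of diameter at most $2e^{-k\Lambda_{k-1}}$. So its Hausdorff dimension is zero, and all its Lipschitz images in Euclidean spaces have volume zero. The set $c^{-1}(T\cup(-T))$ has the properties stated in Theorem~C(3).
\end{example}

\begin{thebibliography}{99}

\bibitem{AHA98} F. Aurenhammer, F. Hoffmann, and B. Aronov, \emph{Minkowski-type theorems and least-squares clustering}, Algorithmica \textbf{20} (1998), 61--76.

\bibitem{Chev76} S. Chevet, \emph{Processus Gaussiens et volumes mixtes}, Z. Wahrscheinlichkeitstheorie verw. Gebiete \textbf{36} (1976), 47--65.

\bibitem{DGZ25} M. Dospolova, M. Germanskov, and D. Zaporozhets, \emph{On Steiner entire function}, arXiv:2507.11626 (2025).

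\bibitem{DGZ26} M. Dospolova, M. Germanskov, and D. Zaporozhets, \emph{Regularity of Gaussian processes, metric entropy and the Wills functional}, arXiv:2611.21460 (2026).

\bibitem{Dud67} R. M. Dudley, \emph{The sizes of compact subsets of Hilbert space and continuity of Gaussian processes}, J. Funct. Anal. \textbf{1} (1967), 290--330.

\bibitem{HV23} Y. Hakiki and F. Viens, \emph{Irregularity scales for Gaussian processes: Hausdorff dimensions and hitting probabilities}, arXiv:2307.16886 (2023).

\bibitem{Kah85} J.-P. Kahane, \emph{Some Random Series of Functions}, 2nd ed., Cambridge Univ. Press, Cambridge, 1985.

\bibitem{Kau68} R. Kaufman, \emph{On Hausdorff dimension of projections}, Mathematika \textbf{15} (1968), 153--155.

\bibitem{LT91} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, Berlin, 1991.

\bibitem{Liu25} J. Liu, \emph{Simple and sharp generalization bounds via lifting}, arXiv:2508.18682 (2025).

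\bibitem{Mat95} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge Univ. Press, Cambridge, 1995.

\bibitem{McM91} P. McMullen, \emph{Inequalities between intrinsic volumes}, Monatsh. Math. \textbf{111} (1991), 47--53.

\bibitem{Mou25} J. Mourtada, \emph{Universal coding, intrinsic volumes, and metric complexity}, J. Eur. Math. Soc. (2025), DOI 10.4171/JEMS/1649; arXiv:2303.07279.

\bibitem{Mou26} J. Mourtada, \emph{Quantitative characterization of Gaussian small ball probabilities}, arXiv:2611.17071 (2026).

\bibitem{Nel73} E. Nelson, \emph{The free Markoff field}, J. Funct. Anal. \textbf{12} (1973), 211--227.

\bibitem{Tsi85} B. S. Tsirelson, \emph{A geometric approach to maximum likelihood estimation for an infinite-dimensional Gaussian location. II}, Theory Probab. Appl. \textbf{30} (1986), 820--828.

\bibitem{Vit01} R. A. Vitale, \emph{Intrinsic volumes and Gaussian processes}, Adv. Appl. Probab. \textbf{33} (2001), 354--364.

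\end{thebibliography}

\end{document}
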